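# Spectral learning of graph distributions without the simplicity assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Bailly's spectral algorithm [1] learns distributions over labeled graphs that are computed by a *simple* Graphical Weighted Model (GWM). Its error bound holds for one graph at a time and is exponential in the size of that graph. We remove the simplicity assumption and bound the sum of the errors over all graphs.

The starting point is a structural result: a distribution computed by a GWM gives no mass to graphs with two independent cycles. From it we derive a spectral algorithm that runs in polynomial time for bounded arity. Given full-rank Hankel blocks, a moment bound on the graph size, and a sample size $N$ above a polynomial threshold, its $\ell_1$ error is $O(k\sqrt{P/N})$. Here $P$ is the number of parameters and $k$ is the largest arity. This rate contains no singular value and is optimal up to the factor $k$.

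## 1 Introduction

A *Directed Graphical Weighted Model (DGWM)* of rank $d$ attaches a tensor to each symbol of an alphabet $\mathcal F$, and evaluates a graph by contracting these tensors along its edges. Bailly [1] introduced these models and their undirected version, together with a spectral learning algorithm. For a target distribution $p$ and a graph $g$, he states the bound

$$|p(g)-\hat p(g)|=O\left(M^{|g|}\sqrt{\frac{m^3d^{2k+1}k\log(1/\delta)}{N\lambda_d^{2k+2}}}\right).$$

Here $M$ bounds the norms of the tensors, $m$ depends on the chosen prefixes and suffixes, and $\lambda_d$ is a Hankel singular value. The target must be *simple*: the Hankel matrix obtained by cutting one edge must have rank $d$.

We treat every distribution computed by a DGWM or a GWM. When the graph size has a finite sixth moment, our main result (Theorem 1) gives

$$\sum_g|p(g)-\hat p(g)|=O\left(\sqrt{\frac{k^2P+\log(1/\delta)}{N}}\right),\qquad P\le|\mathcal F|d^k .$$

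Without a moment assumption, the same bound holds for the sum over graphs up to a prescribed size.

As in [1], the learner is given Hankel blocks of full rank. Ours include a block for two-edge cuts, and such blocks exist for every target. Their singular values affect only the sample size from which the bound holds. We do not optimize this threshold. The output is a weighted tree automaton reading an encoding of the graph, rather than a DGWM.

We know of no later sample-based guarantee for GWMs on general graphs. For sequences and trees, the $\ell_1$ bounds of [10, 6] concern a fixed size and multiply $N^{-1/2}$ by inverse powers of singular values. Some condition on singular values appears necessary for efficient learning, because of noisy parities [14].

Several earlier ideas are used. Graph covers appear in [2] as an obstruction to finite support, and partition functions are averaged over covers in [17]. Semisimple algebras are applied to GWMs on circular strings in [15]. Improving a preliminary estimate by one linearized step is Le Cam's method, which [13] applies asymptotically to HMMs with known emissions. Our final step uses Lewis weights [12], the iteration of [5], and the domain reduction of [3].

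Section 2 fixes notation and Section 3 proves the structural result. Section 4 describes the algorithm and Section 5 analyzes it. Section 6 treats undirected graphs, and Section 7 concludes.

## 2 Preliminaries

Each symbol $x$ of the finite alphabet $\mathcal F$ has $|x|\ge1$ numbered ports, each incoming or outgoing. We put $k=\max_x|x|$ and assume $k\ge2$.

A *graph* consists of labeled vertices and a perfect matching of their ports, each edge joining an outgoing port to an incoming one. In an *incomplete* graph, some ports are left *free*. Homomorphisms preserve labels and port numbers, so a homomorphism from a connected graph is determined by the image of one vertex. Isomorphic graphs are identified.

Let $\mathcal G$ be the set of connected directed acyclic graphs (DAGs), and let $|g|$ be the number of vertices of $g$. A graph $g\in\mathcal G$ is a *tree* if it has $|g|-1$ edges, and *unicyclic* if it has $|g|$ edges.

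Vectors and tensors carry the Euclidean norm, and matrices the operator norm. The pseudo-inverse of $A$ is $A^+$. The letter $C$ denotes absolute constants. Running times count real arithmetic operations, with singular value decompositions at polynomial cost.

We use four known facts, in which $\delta\le1/3$.

* **(F1)** Median of means [11]. From $N\ge C\log(1/\delta)$ independent copies of a random vector $Z$, one can compute in polynomial time a vector within $C\sqrt{\mathbb E\|Z\|^2\log(1/\delta)/N}$ of $\mathbb EZ$, with probability $1-\delta$.
* **(F2)** Talagrand's inequality [4]. Suppose $\|y\|\le1$ and $\mathbb E\,yy^T\preceq\sigma^2I$. With probability $1-\delta$, the mean of $N$ independent copies of $y$ is within $C\big(N^{-1/2}+\sigma\sqrt{\log(1/\delta)/N}+\log(1/\delta)/N\big)$ of $\mathbb Ey$.
* **(F3)** If $A$ and $A'$ have equal rank, then $\|A^+-A'^+\|\le2\|A^+\|\|A'^+\|\|A-A'\|$ [18].
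* **(F4)** Row sampling ([5]; see [3, Theorem 2.1]). Given a matrix $A$ with $q$ columns, one can select and reweight $\mathrm{poly}(q,1/\epsilon,\log(1/\delta))$ rows in polynomial time so that, with probability $1-\delta$, all the norms $\|Ay\|_1$ are preserved within a factor $e^{\pm\epsilon}$.

## 3 Directed Graphical Weighted Model

**Definition 1.** *A DGWM of rank $d$ assigns a tensor $\boldsymbol x\in(\mathbb R^d)^{\otimes|x|}$ to each symbol $x$. Its value $r(g)$ is the sum, over all assignments of states in $\{1,\dots,d\}$ to the edges of $g$, of the product of the tensor entries selected at the vertices. It has $P=\sum_xd^{|x|}$ parameters.*

This is the model of [1] written in coordinates. The value $r$ is multiplicative over connected components. The model *computes* a distribution $p$ on $\mathcal G$ if $r=p$ on $\mathcal G$.

**Proposition 1.** *If $S=\sum_{g\in\mathcal G}|r(g)|$ is finite, then every $g\in\mathcal G$ with $r(g)\ne0$ is a tree or is unicyclic.*

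*Proof.* Let $g$ have $v$ vertices and $e$ edges, and fix $n\ge 1$. Given a permutation $\pi_a\in\mathfrak S_n$ for each edge $a$, form the *lift* $g^\pi$ on $V(g)\times[n]$. An edge $a$ from $u$ to $u'$ is replaced by edges from $(u,i)$ to $(u',\pi_a(i))$, on the same ports. The lift is a DAG. Put $\Phi(\pi)=r(g^\pi)$, so that $\Phi(\mathrm{id})=r(g)^n$.

We first bound the mean of $|\Phi|$ from below. For each edge $a$, sum separately over the states $\alpha_a:[n]\to[d]$ at the tails of its copies and the states $\alpha'_a$ at their heads. This shows that $\Phi$ lies in the span $\mathcal H$ of the $d^{2ne}$ functions

$$\pi\mapsto\prod_a\mathbf 1[\alpha_a=\alpha'_a\circ\pi_a].$$

This space is invariant under translations of the group $\mathfrak S_n^e$. Let $(h_i)$ be an orthonormal basis of $\mathcal H$ for the uniform probability measure. The function $\sum_i|h_i|^2$ does not depend on the basis, so it is translation invariant and equals $\dim\mathcal H$. By Cauchy–Schwarz,

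$$\|\Phi\|_\infty^2\le\dim\mathcal H\cdot\mathbb E|\Phi|^2\le d^{2ne}\|\Phi\|_\infty\,\mathbb E|\Phi|.$$

Hence $\sum_\pi|\Phi(\pi)|\ge(n!)^e|r(g)|^nd^{-2ne}$.

For an upper bound, fix a graph $h$ with $j$ components. An isomorphism $h\to g^\pi$ determines $\pi$. Its first coordinate is a homomorphism $h\to g$, for which there are at most $v^j$ choices. Its second coordinate numbers the $v$ fibers, for which there are $(n!)^v$ choices. A lift has at most $n$ components, so

$$\sum_\pi|\Phi(\pi)|\le(n!)^v\sum_{j=1}^nv^jS^j\le(n!)^v\,n(1+vS)^n.$$

If $r(g)\neq0$, the two bounds show that $(n!)^{e-v}$ grows at most exponentially in $n$. Therefore $e\le v$. □

In particular, a DGWM that is nonzero on one connected DAG with two independent cycles is at infinite $\ell_1$ distance from every distribution. Our estimate will vanish on such graphs by construction.

**Example 1.** Let $\mathcal F$ consist of a symbol with two outgoing ports and a symbol with two incoming ports. Then $\mathcal G$ consists of alternating cycles, and the number with $2n$ vertices lies between $4^n/(2n)$ and $4^n$. Consider the rank-one model $r(g)=z^{|g|}$. Its total mass increases continuously from $0$ to $\infty$ on $0\le z<1/2$, so some $z$ gives a distribution. By parity, no incomplete graph has exactly one free port. The Hankel matrix of [1] is therefore empty, and no simple model computes this distribution.

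## 4 Spectral Algorithm

From now on, $p$ is a distribution computed by a DGWM of rank $d$.

**Definition 2.** *A* branch *is an incomplete tree with one free port. Its* sort *is $+$ if that port is outgoing, and $-$ otherwise. A* link *is a vertex with an ordered pair of distinct free ports and a branch attached to each other port. A* chain *is a nonempty word of links, and has sort $\circ$. Branches and chains are called* pieces.

The *closure* $\langle w\rangle$ of a chain joins the second free port of each link to the first free port of the next, cyclically. We put $p(\langle w\rangle)=0$ if this joins two ports of the same direction or creates a directed cycle.

**Definition 3.** *A* context *$c$ for a branch $t$ is a connected incomplete DAG with one free port, of the opposite direction, and $c[t]$ is obtained by joining the two free ports. A context $c$ for a chain $t$ is a chain, and $c[t]=\langle ct\rangle$. The* Hankel matrix *of sort $s$ is $H_s=(p(c[t]))_{c,t}$. Its rank is $d_s$, its column space is $E_s$, and the column of $t$ is $\bar t$.*

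Closed objects have sort $0$. They have a single empty context, with $E_0=\mathbb R$, $d_0=1$ and $\bar g=p(g)$.

We use the following *operations*, each of which has at most $k$ arguments.

* $x_i$ attaches branches to all ports of $x$ except $i$, and returns a branch.
* $x_{ij}$ attaches branches to all ports of $x$ except $i$ and $j$, and returns a one-link chain.
* $\mathrm{cat}$ concatenates two chains.
* $\mathrm{join}$ joins two branches of opposite sorts.
* $\mathrm{close}$ sends $w$ to $\langle w\rangle$.

We bracket concatenations from the left, so that each piece is denoted by a unique term. A *closed term* is $\mathrm{join}(t,t')$ or $\mathrm{close}(w)$. Each tree or unicyclic graph $g$ is denoted by between $1$ and $2|g|$ closed terms. We identify $g$ with the lexicographically first of them, its *canonical* term.

### 4.1 Model properties

**Proposition 2.** *One has $d_\pm\le d$ and $d_\circ\le8d^2$. Each operation $o$ induces a multilinear map $\theta_o$ with*

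$$\theta_o(\bar t_1,\dots,\bar t_j)=\overline{o(t_1,\dots,t_j)}.$$

*With the product $\mu=\theta_{\rm cat}$, the complexification of $E_\circ$ is an algebra isomorphic to $\bigoplus_j\mathbb C^{n_j\times n_j}$. Under this isomorphism, $\tau=\theta_{\rm close}$ is $\sum_jm_j\operatorname{tr}_j$, where the $m_j$ are nonzero integers with $\sum_j|m_j|\le4d$.*

*Proof.* Summing over the state of the cut edge factors $H_\pm$ through $\mathbb R^d$.

Contracting a link $a$ gives a $d\times d$ matrix. Place it in block $(i,i')$ of an otherwise zero $2d\times2d$ matrix $A_a$. Here $i=1$ if the first port is incoming and $i=2$ otherwise, while $i'=1$ if the second port is outgoing and $i'=2$ otherwise. Let $A'_a=A_a$ if $i=i'$, and $A'_a=0$ otherwise. Extend both maps multiplicatively to chains.

The trace of $A_w$ vanishes when directions are mismatched, and otherwise is the contraction of $\langle w\rangle$. The trace of $A'_w$ retains only directed cycles. Thus

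$$p(\langle w\rangle)=\operatorname{tr}A_w-\operatorname{tr}A'_w=\sum_jm_j\operatorname{tr}\rho_j(w).$$

For the last equality, pass to composition factors over $\mathbb C$ and cancel common ones. The $\rho_j$ are inequivalent nonzero irreducible representations, of dimensions $n_j$, with $m_j\ne0$. Moreover $\sum|m_j|\le4d$ and $\sum n_j^2\le8d^2$.

By the density theorem, $\rho=\bigoplus\rho_j$ maps the complex span of the chains onto $\bigoplus\mathbb C^{n_j\times n_j}$. The form $\sum m_j\operatorname{tr}_j(ab)$ is nondegenerate on this algebra. Hence a combination of chains has zero column exactly when $\rho$ annihilates it. This proves the assertions on $E_\circ$, $\mu$ and $\tau$.

The other operations take only branches as arguments. Fix a context $c$ and all arguments but one, say $t$. Then $p(c[o(\dots,t,\dots)])$ either vanishes identically or equals $p(c'[t])$ for a context $c'$. So $o$ preserves the linear relations between columns in each argument. □

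A *parameter vector* $\vartheta$ assigns to each operation a multilinear map between the appropriate spaces $\mathbb R^{d_s}$. Evaluating closed terms from the leaves up defines a function $f_\vartheta$. By Proposition 2, $f_\theta=p$ on trees and unicyclic graphs, for any choice of bases of $E_+$, $E_-$ and $E_\circ$.

### 4.2 The algorithm

For $s\in\{+,-,\circ\}$, we are given *features* $\phi_s(c),\psi_s(t)\in\mathbb R^n$ of contexts and pieces. They have norm at most $1$ and are computable in polynomial time. Normalized indicators of generalized prefixes and suffixes, as in [1], are an example. Put $\phi_0=1$. For an operation $o$ with input sorts $s_1,\dots,s_j$ and output sort $s$, define

$$X_s=\sum_{c,t}p(c[t])\,\phi_s(c)\psi_s(t)^T,\qquad X_o=\sum_{c,t_1,\dots,t_j}p(c[o(t_1,\dots,t_j)])\,\phi_s(c)\Big(\bigotimes_i\psi_{s_i}(t_i)\Big)^T.$$

Grouping the summands by the graph they form writes the list of all these matrices as $\mathbb E_{g\sim p}Z(g)$. The vector $Z(g)$ sums the feature products over the distinct decompositions of $g$.

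The features are *complete* if $\operatorname{rank}X_s=d_s$ for the three sorts. Complete features of finite support always exist: take the indicators of the rows and columns of a maximal nonsingular minor of $H_s$.

For a bilinear product $\nu$, put $\mathrm{As}(\nu)(a,b,c)=\nu(a,\nu(b,c))-\nu(\nu(a,b),c)$. This map is quadratic, so

$$\mathrm{As}(\nu+\xi)=\mathrm{As}(\nu)+\partial_\nu\xi+\mathrm{As}(\xi),$$

with $\partial_\nu$ linear and $\|\mathrm{As}(\xi)\|\le2\|\xi\|^2$.

Let $\mathcal G_L$ be the set of trees and unicyclic graphs in $\mathcal G$ with at most $L$ vertices, and put $\eta=\sqrt{\log(1/\delta)/N}$.

---

**Algorithm 1: Spectral algorithm for arbitrary DGWMs**

**Data:** two independent i.i.d. samples $S_1,S_2$ of size $N$, the features, the ranks $d_s$, a size bound $L$, a confidence parameter $\delta$.

**Result:** an estimate $\hat p$ of $p$.

1. Apply (F1) to $Z$ on $S_1$, obtaining $\hat X_s$ and $\hat X_o$.
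2. Let $U_s$ hold the top $d_s$ left singular vectors of $\hat X_s$, with $U_0=1$. Put
$$\hat R_s=(U_s^T\hat X_s)^+,\qquad\hat\theta_o=U_s^T\hat X_o\,(\hat R_{s_1}\otimes\dots\otimes\hat R_{s_j}).$$
3. With $\hat\mu=\hat\theta_{\rm cat}$, find the $\xi$ minimizing $\|\mathrm{As}(\hat\mu)+\partial_{\hat\mu}\xi\|^2+\eta^2\|\xi\|^2$. Obtain $\tilde\theta$ from $\hat\theta$ by replacing $\hat\mu$ with $\tilde\mu=\hat\mu+\xi$.
4. Let $F=(F_0,\dots,F_{Q-1})^T$ consist of $F_0=f_{\tilde\theta}$ and the partial derivatives of $f_\vartheta$ at $\tilde\theta$, in all coordinates except those of $\mathrm{cat}$. For $M\succ0$, put
$$\omega_M(g)=\|M^{-1/2}F(g)\|+Q|F_0(g)|,\qquad G(M)=\sum_{g\in\mathcal G_L}\frac{F(g)F(g)^T}{\omega_M(g)}.$$
5. Start from $M=I$. Repeat $\lceil4\log_2N\rceil$ times: replace $M$ by a symmetric matrix within $N^{-5}$ of $\Lambda(M)=N^{-2}I+G(M)$.
6. Put
$$\hat\kappa=M^{-1}\frac1N\sum_{g\in S_2,\ |g|\le L}\frac{F(g)}{\omega_M(g)}.$$
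Return $\hat p=\hat\kappa^TF$ on $\mathcal G_L$, and $\hat p=0$ elsewhere.

---

Summands with $F(g)=0$ are omitted. If some step is undefined, the algorithm returns $0$. Step 5 involves a sum over exponentially many graphs, which the appendix approximates in polynomial time.

## 5 Consistency

Suppose that the features are complete, and let $\lambda\in(0,1]$ be a lower bound on the nonzero singular values of $X_+$, $X_-$ and $X_\circ$. Let $\ell\ge1$ be an integer for which one of the following holds.

* **(i)** $\mathbb E_p|g|^6\le\ell^6$. In this case take $L=N$.
* **(ii)** The features vanish on all contexts and pieces with more than $\ell$ vertices. In this case take $L=\ell$.

Case (ii) is available for every target and all large $\ell$. Put $B=2k|\mathcal F|d\ell/\lambda$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $p$ be computed by a DGWM of rank $d$, simple or not. If $\delta\le1/3$ and $N\ge B^{C_0k}\log(1/\delta)$, then with probability at least $1-\delta$,*

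$$\sum_{g\in\mathcal G}|\hat p(g)-p(g)|\le C_0\sqrt{\frac{k^2P+\log(1/\delta)}N}+p(|g|>L).$$

*In case (i) the last term can be omitted. The running time is polynomial in $N$, $n^k$ and the total size of the samples.*

In the proof, $K$ denotes a bound of the form $B^{Ck}$, which may increase from line to line. By the choice of $C_0$, we may assume $K\eta\le1$ for each such bound. Note also that $1/N\le\eta^2$.

A *frame* $D$ is a piece in which the part denoted by one subterm has been replaced by a hole. The hole alone is a frame. Filling the hole with a piece $t$ of the same sort gives a piece $D[t]$. In case (i), all contexts, frames and pieces are called *small*. In case (ii), those with at most $\ell$ vertices are.

**Lemma 1.** *One has $\mathbb E\|Z\|^2\le K$. Moreover, $\sum p(c[D[t]])\le C\ell^4$, where the sum is over small $c$, $D$ and $t$.*

*Proof.* By Proposition 1, a graph $g$ of positive probability has at most $2|g|$ ports. Each decomposition counted in a block of $Z(g)$ is determined by at most three ports of $g$, three being needed only for $\mathrm{cat}$. So each of the at most $k^2|\mathcal F|+6$ blocks has Euclidean norm at most $(2|g|)^3$. In case (ii), $Z(g)=0$ when $|g|>2k\ell$. The first claim follows in both cases.

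A decomposition $g=c[D[t]]$ is determined by the free ports of $t$ and of $D[t]$, so there are $O(|g|^4)$ of them. In case (i), use $\mathbb E|g|^4\le\ell^4$. In case (ii), use $|g|\le3\ell$. □

The same enumeration of ports, with duplicates removed, computes $Z(g)$ within the stated time. The lemma also gives absolute convergence of the sums below.

### 5.1 Parameter estimate

By (F1) and Lemma 1, all the estimates of step 1 have error at most $K\eta$, with probability at least $1-\delta/3$. We work on this event. For a piece $t$ of sort $s$, put

$$\beta(t)=U_s^T\sum_cp(c[t])\phi_s(c).$$

By Lemma 1,

$$\sum_{t\text{ small}}\|\beta(t)\|\le C\ell^4.\tag{1}$$

**Proposition 3.** *The map $\bar t\mapsto\beta(t)$ is an isomorphism $E_s\to\mathbb R^{d_s}$. In these coordinates, $\|\theta\|\le K$ and $\|\hat\theta-\theta\|\le K\eta$.*

*Proof.* By Weyl's inequality, the $d_s$-th singular values of $U_s^T\hat X_s$ and $U_s^TX_s$ are at least $\lambda-2K\eta\ge\lambda/2$. Put $R_s=(U_s^TX_s)^+$. Since $U_s^TX_s=\sum_t\beta(t)\psi_s(t)^T$, we get

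$$\sum_t\beta(t)\psi_s(t)^TR_s=I,\qquad\|R_s\|\le2/\lambda.\tag{2}$$

So the linear map $\bar t\mapsto\beta(t)$ is onto, and hence bijective.

By multilinearity, $U_s^TX_o=\theta_o\bigotimes_i(U_{s_i}^TX_{s_i})$. Therefore $\theta_o=U_s^TX_o\bigotimes_iR_{s_i}$, which bounds $\|\theta\|$. By (F3), $\|\hat R_s-R_s\|\le K\eta$. Replacing the at most $k+1$ factors by their estimates, one at a time, bounds $\|\hat\theta-\theta\|$. □

The product $\mu$ can have on the order of $d^6$ coordinates, which may be far more than $P$. The next result shows that, after step 3, they need not be estimated again. Its proof is a quantitative form of the classical rigidity argument for separable algebras [9, 8].

**Proposition 4.** *One has $\|\tilde\theta-\theta\|\le K\eta$. There is also a parameter vector $\theta'$, with product $\mu'$, such that*

$$f_{\theta'}=f_\theta,\qquad\|\theta'-\tilde\theta\|\le K\eta,\qquad\|\mu'-\tilde\mu\|\le K\eta^2.$$

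*Proof.* Since $\mathrm{As}(\mu)=0$, the choice $\xi=\mu-\hat\mu$ gives the objective of step 3 a value at most $K\eta^4$. So the minimizer satisfies $\|\xi\|\le K\eta$ and $\|\mathrm{As}(\tilde\mu)\|\le K\eta^2$. This proves the first claim.

Write $ab=\mu(a,b)$ and $\zeta=\tilde\mu-\mu$. Then $\|\zeta\|\le K\eta$ and $\|\partial_\mu\zeta\|\le K\eta^2$, where

$$\partial_\mu\zeta(a,b,c)=a\zeta(b,c)-\zeta(ab,c)+\zeta(a,bc)-\zeta(a,b)c.$$

*A bounded separability element.* Let $J$ be the matrix of the symmetric form $\tau(ab)$. Then

$$X_\circ=\Big(\sum_c\phi_\circ(c)\beta(c)^T\Big)\,J\,\Big(\sum_t\beta(t)\psi_\circ(t)^T\Big).$$

With (1), this gives $\|J^{-1}\|\le C\ell^8/\lambda$. Let $(e_i)$ be the standard basis and $(e^i)$ its dual basis for $J$, so that $\|e^i\|\le K$.

The tensor $\sum_ie_i\otimes e^i$ does not depend on the basis. In terms of the matrix units of Proposition 2, it is $\sum_jm_j^{-1}\sum_{u,v}E^j_{uv}\otimes E^j_{vu}$. Hence $z=\sum_ie_ie^i$ is $n_j/m_j$ times the identity on block $j$, and is invertible.

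Every eigenvalue of a block of an element $a$ is an eigenvalue of left multiplication by $a$, so has modulus at most $\|\mu\|\|a\|$. Therefore

$$|\tau(z^{-1}a)|=\Big|\sum_j\frac{m_j^2}{n_j}\operatorname{tr}_j(a)\Big|\le16d^2\|\mu\|\|a\|.$$

Together with the bound on $J^{-1}$, this gives $\|z^{-1}\|\le K$. The elements $y_i=z^{-1}e_i$ thus have norm at most $K$. A check on matrix units gives

$$\sum_iy_ie^i=1,\qquad\sum_iay_i\otimes e^i=\sum_iy_i\otimes e^ia.$$

*A change of basis.* Put $h(a)=\sum_iy_i\zeta(e^i,a)$, so that $\|h\|\le K\eta$. The two identities give

$$\sum_iy_i\,\partial_\mu\zeta(e^i,a,b)=\zeta(a,b)-ah(b)+h(ab)-h(a)b.$$

The left side is a bilinear map of norm at most $K\eta^2$. Let $T=I+h$ and $\mu'(a,b)=T^{-1}\mu(Ta,Tb)$. Up to bilinear maps of norm at most $K\eta^2$, both $\mu'$ and $\tilde\mu$ equal

$$ab+ah(b)+h(a)b-h(ab).$$

Take for $\theta'$ the vector $\theta$ written in the coordinates $T^{-1}\beta$ on $E_\circ$. It computes the same function, has product $\mu'$, and is within $K\eta$ of $\theta$. □

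### 5.2 Convergence in total variation

Let $\mathcal R$ be the finite set of closed terms with at most $L$ vertices. Thus $\mathcal G_L\subseteq\mathcal R$. Write $\|f\|_{\mathcal R}=\sum_{\mathcal R}|f|$ and $\|f\|_1=\sum_{\mathcal G_L}|f|$.

The next bound replaces the factor $M^{|g|}$ of [1]. In case (i), it does not depend on $L$.

**Proposition 5.** *There is $K_0=B^{O(k)}$ such that $\|f_{\theta+\Delta}\|_{\mathcal R}\le K_0$ for every complex $\Delta$ with $\|\Delta\|\le1/K_0$.*

*Proof.* Under $\theta$, a frame $D$ acts as the linear map $\theta(D):\beta(t)\mapsto\beta(D[t])$. By (2), $\theta(D)=\sum_t\beta(D[t])\psi_s(t)^TR_s$, where $s$ is the sort of the hole. So Lemma 1 gives

$$\sum_{D\text{ small}}\|\theta(D)\|\le C\ell^4/\lambda.\tag{3}$$

Consider only pieces with at most $L$ vertices. They are small, and so are their frames. Let $\beta(t)+\varepsilon(t)$ be the value of $t$ under $\theta+\Delta$. For $t=o(t_1,\dots,t_j)$, multilinearity gives

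$$\varepsilon(t)=\sum_i\theta_o(\beta(t_1),\dots,\varepsilon(t_i),\dots,\beta(t_j))+q(t).$$

Here $q(t)$ consists of $\Delta_o$ applied to the perturbed arguments, plus the terms of the expansion of $\theta_o$ that contain at least two errors. Unrolling this recursion gives

$$\varepsilon(t)=\sum_{t=D[t']}\theta(D)\,q(t'),\tag{4}$$

where $t'$ runs over the occurrences of subterms of $t$. The pair $(D,t')$ determines $t$ and the occurrence.

Let $a_h$ be the sum of $\|\varepsilon(t)\|$ over terms of height at most $h$, with $a_0=0$. Suppose $a_{h-1}\le1$. By (1), the terms of height at most $h$ with a given root operation contribute at most

$$(C\ell^4+1)^k\big(\|\Delta\|+\|\theta\|a_{h-1}^2\big)$$

to $\sum\|q(t)\|$. Summing over operations and using (3) and (4), we get

$$a_h\le K_1(\|\Delta\|+a_{h-1}^2),\qquad 1\le K_1=B^{O(k)}.$$

If $\|\Delta\|\le1/(4K_1^2)$, induction gives $a_h\le1/(2K_1)$ for all $h$. The perturbed values of the pieces then have total norm at most $C\ell^4+1$. Applying the perturbed maps $\mathrm{join}$ and $\mathrm{close}$ gives

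$$\|f_{\theta+\Delta}\|_{\mathcal R}\le2(\|\theta\|+1)(C\ell^4+1)^2.\qquad\square$$

**Lemma 2.** *One has $Q\le11k^2P$, $\sum_i\|F_i\|_{\mathcal R}\le K$ and $\|p-F_0\|_1\le K\eta$. There is a vector $\kappa$ with $\|\kappa\|\le2$ and $\|p-\kappa^TF\|_1\le K\eta^2$.*

*Proof.* By Proposition 2, the operation $x_i$ has at most $d^{|x|}$ coordinates and $x_{ij}$ has at most $8d^{|x|}$. The operations $\mathrm{join}$ and $\mathrm{close}$ have at most $9d^2$ together. Thus $Q\le8k^2P+10d^2\le11k^2P$.

For a unit vector $v$, Proposition 5 bounds $z\mapsto f_{\tilde\theta+zv}$ on the disc $|z|\le1/(2K_0)$. By Cauchy's formula, its $j$-th Taylor coefficient has $\mathcal R$-norm at most $K_0(2K_0)^j$. This bounds the $F_i$.

Now take $zv=\theta'-\tilde\theta$, and recall that $f_{\theta'}=p$ on $\mathcal G_L$. The remainder after order zero is at most $K\eta$, and the remainder after order one is at most $K\eta^2$. By Proposition 4, the coordinates of $\mathrm{cat}$ contribute at most $K\eta^2$ to the linear term. Let $\kappa$ consist of $1$ followed by the other coordinates of $\theta'-\tilde\theta$. □

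Step 5 is a regularized version of the Lewis weight iteration, and converges for the same reason as in [5].

**Lemma 3.** *All iterates of step 5 satisfy $\frac12N^{-2}I\preceq M\preceq NI$. The last one satisfies*

$$G(M)\preceq2M,\qquad\|G(M)-M\|\le17N^{-2},\qquad\sum_{g\in\mathcal G_L}\omega_M(g)\le6Q.$$

*Proof.* If $M\preceq NI$, then $\omega_M\ge\|F\|/\sqrt N$, so $\|G(M)\|\le K\sqrt N\le N/2$. The first claim follows by induction.

Let $\operatorname{dist}(M,M')$ be the least $r$ with $e^{-r}M\preceq M'\preceq e^rM$. This is a metric. At distance $r$, the functions $\omega_M$ and $\omega_{M'}$ agree within a factor $e^{\pm r/2}$. So $\Lambda$ contracts distances by a factor $1/2$.

Let $M_i$ be the iterates, and put $r_i=\operatorname{dist}(M_i,\Lambda(M_i))$. Since $\operatorname{dist}(M_{i+1},\Lambda(M_i))\le2N^{-3}$, we have $r_{i+1}\le r_i/2+3N^{-3}$. Also $r_0\le2\log N$. The last iterate therefore has $r_i\le8N^{-3}$, which gives the two bounds on $G(M)$.

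Finally, apply $a+b\le a^2/(a+b)+2b$ to the two summands of $\omega_M$. This gives

$$\sum_g\omega_M(g)\le\operatorname{tr}(M^{-1}G(M))+2Q\|F_0\|_1\le6Q.\qquad\square$$

*Proof of Theorem 1.* By the appendix, step 5 attains its prescribed accuracy in polynomial time, except with probability $\delta/3$. The other steps consist of linear algebra and evaluations of terms. Condition on steps 1–5, which are independent of $S_2$, and write $\omega=\omega_M$ and $G=G(M)$.

For any vector $v$, Cauchy–Schwarz and Lemma 3 give

$$\|v^TF\|_1\le(v^TGv)^{1/2}\Big(\sum_g\omega(g)\Big)^{1/2}\le\sqrt{12Q}\,\|M^{1/2}v\|.\tag{5}$$

Put $y(g)=M^{-1/2}F(g)/\omega(g)$ when $g\in\mathcal G_L$ and $F(g)\ne0$, and $y(g)=0$ otherwise. Then $\|y\|\le1$, and $M^{1/2}\hat\kappa$ is the mean of $y$ over $S_2$. Its bias is

$$\mathbb Ey-M^{1/2}\kappa=M^{-1/2}(G-M)\kappa+\sum_{g\in\mathcal G_L}\big(p(g)-\kappa^TF(g)\big)y(g).$$

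By Lemmas 2 and 3, this has norm at most $C/N+K\eta^2\le K\eta^2$.

Since $|F_0|/\omega\le1/Q$, we also have

$$\mathbb E\,yy^T\preceq\sum_{\mathcal G_L}|F_0|\,yy^T+\|p-F_0\|_1I\preceq\frac1QM^{-1/2}GM^{-1/2}+K\eta I\preceq\frac3QI.$$

So (F2) gives, except with probability $\delta/3$,

$$\|M^{1/2}(\hat\kappa-\kappa)\|\le C\big(N^{-1/2}+\eta/\sqrt Q\big)+K\eta^2.$$

By (5) and Lemma 2,

$$\|\hat p-p\|_1\le C\big(\sqrt{Q/N}+\eta\big)+K\eta^2.$$

Now use $Q\le11k^2P$ and $K\eta\le1$. By Proposition 1, the mass of $p$ outside $\mathcal G_L$ is $p(|g|>L)$. In case (i), this is at most $\ell/N\le\eta$. □

### 5.3 Optimality

The rate cannot be improved by more than a factor $O(k)$, even for well-conditioned targets of bounded size. The proof embeds the classical lower bound for multinomial distributions, obtained by Assouad's method [16].

**Proposition 6.** *Let $d,k\ge2$, $b\ge1$ and $m=bd^k$. There are an alphabet with $P=m+d^2$, features, and a family of rank-$d$ targets with the following properties. Every target satisfies (i) with $\ell=k+1$, and the features are complete for it with $\lambda=1/(4d)$. For $N\ge m$, every estimator using $N$ samples has, on some target, $\ell_1$ error $\Omega(\sqrt{P/N})$ with probability at least $1/24$.*

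*Proof.* Take symbols $a_1,\dots,a_d$ with one outgoing port, and $b$ symbols with $k$ incoming ports, one of which is called $x$. Then $\mathcal G$ consists of $m$ stars. With the $\boldsymbol a_i$ as the standard basis, any distribution on $\mathcal G$ is computed at rank $d$.

Let $p_0$ be the equal mixture of the uniform distribution on $\mathcal G$ and the uniform distribution on the stars $x(a_i,\dots,a_i)$. Form $\lfloor m/2\rfloor$ disjoint pairs of stars. For $\epsilon\le1/4$, move mass $\epsilon/(2m)$ within each pair, in either direction.

Use indicator features for the sorts $\pm$. We have $H_\circ=0$ and $H_-=H_+^T$. The submatrix $\big(p(x(a_j,a_i,\dots,a_i))\big)_{i,j}$ of $H_+$ is within $d\epsilon/(2m)\le1/(4d)$ of $I/(2d)+\mathbf 1\mathbf 1^T/(2m)$. This gives the claim on $\lambda$.

Take $\epsilon=\frac14\sqrt{m/N}$. Two targets differing on one pair have $\chi^2$ divergence at most $8\epsilon^2/m=1/(2N)$. By Pinsker's inequality, their samples are within total variation distance $1/2$. Under uniformly random directions, each direction is therefore guessed wrongly with probability at least $1/4$. A wrong guess costs at least $\epsilon/m$, so the expected error is at least $\epsilon/12$.

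These targets form a set of diameter at most $\epsilon$. An estimator with values in this set thus errs by at least $\epsilon/24$ with probability at least $1/24$. Projecting an arbitrary estimator onto the set at most doubles its error. Since $P\le2m$, the result follows. □

## 6 Undirected Graphical Weighted Model

In a GWM, ports have no direction and the tensors are complex. Let $\mathcal G$ now be the set of connected multigraphs over $\mathcal F$. Self-loops may be either allowed or excluded.

**Proposition 7.** *Proposition 1 and Theorem 1 hold for GWMs, with the changes to the algorithm described in the proof.*

*Proof.* To define lifts, orient the edges arbitrarily. Lifts of loopless graphs are loopless, and the proof of Proposition 1 is valid over $\mathbb C$.

Suppose first that loops are allowed. There is now a single sort of branch, and $p(\langle w\rangle)=\operatorname{tr}A_w$ for complex $d\times d$ matrices. The Hankel matrices are real, and their real and complex ranks agree. So Proposition 2 holds, with real spaces $E_s$. The proof of Theorem 1 used only Propositions 1 and 2 and the counting of ports.

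If loops are excluded, the trace formula holds for chains with at least two links. Only these enter $H_\circ$, so the algebra is unchanged. Define $\tau$ by the trace formula. It is real, because products span $E_\circ$.

The estimate of $\tau$ has to be modified. In step 2, estimate $J=\tau\mu$ as the parameter of the operation $(u,w)\mapsto\langle uw\rangle$, and put $\hat\tau=\hat J\hat\mu^+$. The map $\mu$ has the right inverse $a\mapsto\sum_iay_i\otimes e^i$, whose norm is at most $K$ by the construction in Proposition 4. Hence $\|\mu^+\|\le K$ and $\tau=J\mu^+$. It follows that $\|\tau\|\le K$, and (F3) gives $\|\hat\tau-\tau\|\le K\eta$. This restores Proposition 3, and the rest is unchanged. □

## 7 Conclusion

A GWM that defines a distribution on all connected graphs is supported on graphs with at most one cycle. Cuts of one and two edges are therefore enough to learn it, whether or not it is simple. For bounded arity, the resulting algorithm attains the optimal rate in total variation.

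We do not know whether the factor $k$ can be removed, or whether the same rate is attainable in polynomial time with a GWM as output. Models normalized on a restricted family of graphs, such as grids, fall outside Proposition 1 and are not covered here.

## 8 Appendix: Computing the sums of step 5

The first part of the next proof is the domain reduction of [3], applied to terms of varying shape. The second part turns it into a sampler, in the spirit of [7].

**Lemma 4.** *Let $f$ be one of the $F_i$, and let $h:\mathcal R\to[-1,1]$ be given by an evaluation oracle. One can estimate $\sum_{\mathcal R}fh$ within $\epsilon\|f\|_{\mathcal R}$, with probability $1-\delta'$, in time polynomial in $B^k$, $L$, $1/\epsilon$ and $\log(1/\delta')$.*

*Proof.* The function $f$ is computed by multilinear maps on spaces of dimension at most $16d^2$. For a derivative, carry each value together with its derivative and use the product rule.

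Rewrite each operation with more than two arguments as a succession of pairings, the value of a pair being the tensor product. Terms then have at most $m=O(kL)$ nodes, each with at most two children. Their values have dimension at most $(16d^2)^k$.

Group the subterms into classes according to their root operation, number of vertices and number of nodes. There are polynomially many classes. Each is a disjoint union of polynomially many sets $o(\mathcal C_1,\dots,\mathcal C_j)$, where $j\le2$ and the $\mathcal C_i$ are classes with fewer nodes. For a linear form $\alpha$, write $\alpha(t)$ for $\alpha$ applied to the value of $t$. Put $\gamma=\epsilon/(Cm^2)$.

*Reduction.* For each class $\mathcal C$ with $\nu$ nodes, we build a weighted subset of polynomial size that preserves $\sum_{\mathcal C}|\alpha(t)|$ within a factor $e^{\pm\nu\gamma}$, for all $\alpha$.

Form all *candidates* $o(s_1,\dots,s_j)$ with each $s_i$ in the subset already built for $\mathcal C_i$, and give them the product weights. When the other arguments are fixed, $\alpha(o(\cdots))$ is a linear form in the remaining one. Replacing one argument at a time, the candidates therefore preserve the sum within $e^{\pm(\nu-1)\gamma}$. Apply (F4) to them with accuracy $\gamma$. A union bound handles all classes.

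*Sampling.* Given $\mathcal C$ and $\alpha$ with $W=\sum_{\mathcal C}|\alpha(t)|>0$, draw a candidate with probability proportional to its weight times $|\alpha|$. Then, for $i=1,\dots,j$, replace $s_i$ by a term $t_i$ drawn recursively from $\mathcal C_i$, using the linear form

$$\alpha\big(o(t_1,\dots,t_{i-1},\,\cdot\,,s_{i+1},\dots,s_j)\big).$$

This form is nonzero at $s_i$, so the call is defined. There is one call per node of the output.

We claim that the output is $t$ with probability $e^{\pm\nu^2\gamma}|\alpha(t)|/W$. After $i$ replacements, compare the law of the current term with $|\alpha|/W$ times the product of the weights of $s_{i+1},\dots,s_j$. Initially the two agree within $e^{\pm(\nu-1)\gamma}$.

Let $\mathcal C_i$ have $\nu_i$ nodes. Summing out $s_i$ gives the normalizing constant of the recursive call, within a factor $e^{\pm\nu_i\gamma}$. By induction, the call itself adds a factor $e^{\pm\nu_i^2\gamma}$. Since $\sum_i\nu_i=\nu-1$, the total exponent is at most

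$$\big(2(\nu-1)+(\nu-1)^2\big)\gamma\le\nu^2\gamma,$$

which proves the claim.

For each class of closed terms, multiply the estimate of $\sum_{\mathcal C}|f|$ by the mean of $\operatorname{sign}(f)\,h$ over polynomially many draws. By Hoeffding's inequality, the error is at most $\epsilon\sum_{\mathcal C}|f|$ with the required probability. Summing over the classes finishes the proof. □

To approximate the entry $(i,j)$ of $G(M)$, take $f=F_i$. Take $h=F_j/(\sqrt N\,\omega_M)$ on canonical terms where $F\ne0$, and $h=0$ elsewhere. This function is computable in polynomial time, and $|h|\le1$ because $M\preceq NI$.

Choose $\epsilon=N^{-7}$ and multiply the estimate by $\sqrt N$. By Lemma 2, the symmetrized matrix of estimates has error at most $QK\sqrt N\,N^{-7}\le N^{-5}$. With $\delta'=\delta/(3Q^2\lceil4\log_2N\rceil)$, all the estimates of step 5 succeed with probability at least $1-\delta/3$. The total time is polynomial in $N$.
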